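\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\re}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbf P}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newtheorem{algorithm}{Algorithm}

\title{Solution of the common invariant cone problem\\ for almost all families of matrices}
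\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Primal-Dual Algorithm of Mejstrik and Protasov halts on an irreducible finite family of matrices exactly when the family has no common invariant cone. We present an algorithm that gives both answers, a cone or its non-existence, and needs no irreducibility. It halts on every finite family outside a closed set $\Sigma$ of measure zero. No correct algorithm that reads its input with finite precision can halt on $\Sigma$. In fixed dimension, and for families in the unit ball, the running time is polynomial in the inverse distance to $\Sigma$. The part of that ball within distance $\eps$ of $\Sigma$ has volume of exact order $\eps$. We also find the sharp rate for the Primal-Dual Algorithm. For two or more random matrices of size at least three, the probability that there is no invariant cone and yet $n$ iterations do not suffice has exact order $1/n$.
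\end{abstract}

\section{Introduction}

Let $\cA=(A_1,\dots,A_m)$ be a family of real $d\times d$ matrices, $d\ge2$. An \emph{invariant cone} of $\cA$ is a proper (closed, convex, pointed and solid) cone $K\subset\re^d$ with $A_iK\subset K$ for all $i$. The \emph{constructive invariant cone problem} asks for such a cone, or for the conclusion that there is none. Our aim is to prove that a single algorithm solves this problem for almost all families, and to estimate its cost.

\medskip
\noindent\textbf{1.1. Motivation.}
An invariant cone makes Perron--Frobenius theory available for all products of the matrices at once. This is used for switching systems, for the lower spectral radius and for Lyapunov exponents; see \cite{MP}. The existence of such a cone is undecidable \cite{P10}. Nevertheless, Mejstrik and Protasov \cite{MP} solved at least $98\%$ of their random instances in each of the dimensions $2,\dots,5$. It is natural to ask for a theorem behind this observation.

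\medskip
\noindent\textbf{1.2. What is known?}
The case of one matrix was settled in \cite{V}. For $2\times2$ matrices and other special families see \cite{RSS}, and for multicones see \cite{BZ}. For general irreducible families we have the following result.

\medskip
\noindent\textbf{Theorem A} \cite[Theorem 4]{MP}.
\emph{Let $\cA$ be finite and irreducible, that is, without a common nontrivial invariant subspace. Then halting of the Primal-Dual Algorithm on $\cA$ is equivalent to the absence of an invariant cone.}
\medskip

The algorithm is recalled in Section~\ref{s.pd}. Theorem A concerns only the negative answer and does not bound the number of iterations. It also needs irreducibility: the algorithm runs forever on the pair $\diag(1,2)$, $\diag(1,-2)$, although neither this pair nor any nearby pair has an invariant cone. The positive answer is sought in \cite{MP} by two further algorithms. The termination of one is supported by experiments, and the other is designed for families whose minimal invariant cone is polyhedral.

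Earlier, Forni, Jungers and Sepulchre \cite[Theorem 10]{FJS} gave a terminating search for a cone contracted with a \emph{prescribed} ratio, for irreducible families of nonsingular matrices. Its negative answer does not exclude an invariant cone.

\medskip
\noindent\textbf{1.3. Ill-posed families.}
We regard families as points of $\re^{md^2}$ with the norm $\|\cA\|=\max_i\|A_i\|$, where $\|A_i\|$ is the spectral norm. Let $\cC$ be the set of families that have an invariant cone. Let $\cS$ be the set of families that have a \emph{strictly} invariant cone: $A_i(K\setminus\{0\})\subset\inte K$ for all $i$.

Call $\cA$ \emph{$r$-robust} if one cone $K$ is invariant for all families within distance $r$ of $\cA$. Equivalently, $K$ contains the ball of radius $r\|\bx\|$ about $A_i\bx$ for all $\bx\in K$ and all $i$. By compactness, $\cS$ consists of the families that are $r$-robust for some $r>0$, so it is open. Moreover $\cS\subset\cC\subset\overline{\cS}$: add to each matrix a small positive multiple of $\bx\by^T$, where $\bx\in\inte K$ and $\by\in\inte K^*$.

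\begin{defi}
The set of \emph{ill-posed} families is $\Sigma=\overline{\cC}\setminus\cS=\partial\cS$. The distance from $\cA$ to $\Sigma$ is denoted by $\delta(\cA)$.
\end{defi}

Thus $\cA\notin\Sigma$ precisely when one answer, either a specific cone or ``none'', is valid on a whole neighbourhood of $\cA$. In that case the open ball of radius $\delta(\cA)$ about $\cA$, being connected, lies in $\cS$ or outside $\overline{\cC}$. The problem is unchanged by positive scaling, so we assume $\|\cA\|\le1$. Then $\delta(\cA)\le1$, because $0\in\Sigma$.

An algorithm has \emph{finite precision} if it learns its input only by requesting rational approximations, with error less than a tolerance of its choice. If it halts, the replies it received are valid for all nearby inputs. Hence \emph{a finite precision algorithm that never errs cannot halt on $\Sigma$}.

Algorithms that halt on all well-posed instances were introduced by Neumann \cite{N} for linear recurrences; see \cite{NT} for linear loops. Those papers, which concern the powers of one matrix, also show that the ill-posed instances form a null set. Measuring cost by the distance to ill-posedness follows Demmel and Renegar; see \cite{BC}.

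\medskip
\noindent\textbf{1.4. The roadmap of the main results.}
The first theorem says that $\Sigma$ is the only obstruction.

\begin{theorem}\label{th.alg}
Let $\cA$ be any finite family with $\|\cA\|\le1$. The Two-Sided Algorithm of Section~\ref{s.alg}, which has finite precision, halts on $\cA$ if and only if $\cA\notin\Sigma$. It then returns a rational polyhedral invariant cone, or correctly reports that no invariant cone exists. It uses at most
\[
m\,\bigl(d/\delta(\cA)\bigr)^{O(d^2)}
\]
bit operations, with an absolute constant in the exponent.
\end{theorem}

An irreducible family without an invariant cone never lies in $\Sigma$ (Remark~\ref{r.irr}). So Theorem~\ref{th.alg} covers every family settled by Theorem A.

Let $\Prob$ be the uniform probability measure on the ball $\|\cA\|\le1$. Gaussian matrices are treated in Section~\ref{s.app}.

\begin{theorem}\label{th.vol}
For all $d\ge2$ and $m\ge1$ there is $C=C(d,m)$ such that
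\[
\eps/C\ \le\ \Prob\{\delta(\cA)\le\eps\}\ \le\ C\eps,\qquad 0<\eps\le1 .
\]
In particular, $\Sigma$ has measure zero, and the Two-Sided Algorithm halts with probability one.
\end{theorem}

Let $N(\cA)$ be the number of iterations of the Primal-Dual Algorithm.

\begin{theorem}\label{th.pd}
For all $d\ge3$ and $m\ge2$ there is $C=C(d,m)$ such that
\[
\frac1{Cn}\ \le\ \Prob\{\cA\notin\cC,\ N(\cA)>n\}\ \le\ \frac Cn,\qquad n\ge1 .
\]
\end{theorem}

The common difficulty is that, near reducible families, invariant cones can be arbitrarily thin or arbitrarily wide. In Section~\ref{s.axis} we attach to each cone an axis and coordinates in which the cone is round. In Section~\ref{s.rob} we show that a shift along the axis makes a family robust, by an amount that does not depend on the cone. A fixed point argument then represents every family in $\cS$ as such a shift. Theorems \ref{th.alg}, \ref{th.vol} and \ref{th.pd} are proved in Sections \ref{s.alg}, \ref{s.vol} and \ref{s.pd}.

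The Two-Sided Algorithm uses a fine grid. We do not claim that it is faster in practice than the methods of \cite{MP}. Methods that use exact input may also settle some families in $\Sigma$.

\medskip
\noindent\textbf{1.5. Notation.}
Vectors are bold, $(\cdot,\cdot)$ is the scalar product, and $K^*$ is the dual cone. For $\bc\ne0$, let $J_{\bc}=\bc\bc^T/(\bc,\bc)$. For a matrix $X$, the families $\cA+X$ and $X\cA$ consist of the matrices $A_i+X$ and $XA_i$. For a word $w=w_1\dots w_k$ of length $|w|=k$ we put $A_w=A_{w_k}\cdots A_{w_1}$; the empty word gives $I$. The \emph{mean matrix} is $\frac1m\sum_iA_i$. The letter $C$ denotes positive constants that depend only on $d$ and $m$.

We use the Krein--Rutman theorem in the following form \cite{V}. The spectral radius of a matrix with an invariant cone is an eigenvalue. A matrix has a strictly invariant cone if and only if it has an algebraically simple positive eigenvalue that exceeds the moduli of all other eigenvalues. A corresponding eigenvector then lies in the interior of that cone.

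\section{The axis of a cone}\label{s.axis}

\begin{defi}
Let $\|\bc\|=1$. A closed convex cone $K$ is \emph{$L$-round about $\bc$} if it contains the ball of radius $1/L$ centred at $\bc$, and $\|\bx\|\le L(\bc,\bx)$ for all $\bx\in K$.
\end{defi}

The second condition says that $K^*$ contains the same ball. Round cones are proper. A closed convex cone lying between two cones that are $L$-round about $\bc$ is also $L$-round about $\bc$.

\begin{lemma}\label{l.round}
Let $K$ and $K'$ be $L$-round about $\bc$.
\begin{enumerate}
\item[\rm a)] If $s\ge L^2\|E\|$, then $(E+sJ_{\bc})K\subset K'$.
\item[\rm b)] If $XK\subset K'$, then $\|X\|\le L^2(\bc,X\bc)$.
\item[\rm c)] If a family $\cB$ satisfies $\|B_w\|\le\Lambda(\bc,B_w\bc)$ for all words $w$, where $\Lambda\ge1$, then it has an invariant cone that is $3\Lambda$-round about $\bc$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) For $\bx\in K$ we have $\|E\bx\|\le s(\bc,\bx)/L$. Hence $E\bx+s(\bc,\bx)\bc\in K'$.

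b) For unit vectors $\bx,\by$, add the two inequalities $\bigl(\bc\pm\by/L,\,X(\bc\mp\bx/L)\bigr)\ge0$. This gives $(\by,X\bx)\le L^2(\bc,X\bc)$.

c) Take the closed convex cone generated by all vectors $\bx=B_w(\bc+\bz)$ with $\|\bz\|\le1/(2\Lambda)$. Each $B_i$ maps it into itself, and it contains the required ball. With $p=(\bc,B_w\bc)$, we have $(\bc,\bx)\ge p/2$ and $\|\bx\|\le3\Lambda p/2$. So $\|\bx\|\le3\Lambda(\bc,\bx)$ on the generators, and hence on the cone.
\end{proof}

A \emph{frame} is a pair $F=(T,\bc)$, where $T$ is symmetric positive definite, $\|\bc\|=1$ and $T\bc=\bc$. We put
\[
\|X\|_F=\|TXT^{-1}\|,\qquad \kappa(F)=\|T\|\,\|T^{-1}\| ,
\]
so that $\|X\|_F\le\kappa(F)\|X\|$. A cone $K$ is \emph{$L$-round in $F$} if $TK$ is $L$-round about $\bc$. Conjugation by $T$ changes neither $J_{\bc}$ nor $(\bc,X\bc)$. Therefore Lemma~\ref{l.round} holds in every frame, with $\|\cdot\|_F$ in place of $\|\cdot\|$.

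To choose a frame we use the characteristic function of Koecher and Vinberg; see \cite[Chapter I]{FK}. For a proper cone $K$ and $\by\in\inte K^*$, let
\[
\varphi_K(\by)=\int_Ke^{-(\bx,\by)}\,d\bx,\qquad
\Phi_K(\by)=\log\varphi_K(\by)+\frac d2\,\|\by\|^2 .
\]
By H\"older's inequality $\Phi_K$ is strictly convex. It tends to $+\infty$ at the boundary of $K^*$, where the integral diverges. It also tends to $+\infty$ at infinity, since $\varphi_K(\by)\ge\mathrm{const}\cdot\|\by\|^{-d}$. So it has a unique point of minimum $\bc(K)$, which we call the \emph{axis} of $K$.

\begin{lemma}\label{l.axis}
The axis $\bc=\bc(K)$ is a unit vector, and $K$ is $\sqrt d$-round in some frame $(T,\bc)$. If proper cones $K_n$ converge to a proper cone $K$, in the sense that their bounded cross-sections by a fixed hyperplane converge in the Hausdorff metric, then $\bc(K_n)\to\bc(K)$.
\end{lemma}

\begin{proof}
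The equation $\nabla\Phi_K(\bc)=0$ reads
\begin{equation}\label{e.crit}
d\,\bc=-\nabla\log\varphi_K(\bc)=\frac1{\varphi_K(\bc)}\int_K\bx\,e^{-(\bx,\bc)}\,d\bx .
\end{equation}
Since $\varphi_K$ is homogeneous of degree $-d$, Euler's identity gives $\|\bc\|=1$. Let $G=\{\bx\in K:(\bc,\bx)=1\}$. Integrating over the sections $sG$, $s>0$, we see that the right side of \eqref{e.crit} is $d$ times the centroid of $G$. So the centroid is $\bc$.

A convex body in $\re^n$ with centroid $0$ lies between $\mathcal E$ and $n\mathcal E$ for some ellipsoid $\mathcal E$ centred at $0$ \cite[Theorem 4.1]{KLS}. Apply this to $G-\bc$, with $n=d-1$. Choose $T$ on $\bc^\perp$ so that $T\mathcal E$ is the ball of radius $n^{-1/2}$. Then $TK$ lies between the circular cones about $\bc$ whose half-angles have tangents $n^{-1/2}$ and $n^{1/2}$. The sine of the first angle and the cosine of the second both equal $1/\sqrt d$, so $TK$ is $\sqrt d$-round.

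Finally, $\varphi_K(\by)$ is a constant multiple of the integral of $(\bx,\by)^{-d}$ over the cross-section by the fixed hyperplane. Hence the convex functions $\Phi_{K_n}$ converge to $\Phi_K$ uniformly near its strict minimum, and the points of minimum converge.
\end{proof}

We fix one such frame for each $K$ and call it \emph{the frame of $K$}.

\section{Cones that survive perturbations}\label{s.rob}

For $0<t\le1$ put
\[
r(t)=\Bigl(\frac t{32\,d^4}\Bigr)^{d}.
\]

\begin{prop}\label{p.shift}
Let $\|\cA\|\le2$, and let $\cA$ have an invariant cone $K$ with axis $\bc$. Then $\cA+tJ_{\bc}$ is $r(t)$-robust for every $t\in(0,1]$.
\end{prop}

The bound does not depend on the shape of $K$, so the proof has to replace $K$ by another cone. It compares two Euclidean norms entry by entry in a common orthogonal basis, a device used by Bochi \cite{Bo} for the joint spectral radius.

\begin{proof}
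Let $F=(T,\bc)$ be the frame of $K$. Put $J=J_{\bc}$ and $\eps=t/(32d^4)$. We work in an orthonormal basis that contains $\bc$ and in which $T=\diag(\tau_1,\dots,\tau_d)$, $\tau_1\ge\dots\ge\tau_d$. Split the indices into blocks by cutting between $p$ and $p+1$ whenever $\tau_{p+1}/\tau_p<\eps$. Define a frame $F'=(\diag(\sigma_1,\dots,\sigma_d),\bc)$ by
\[
\sigma_{p+1}/\sigma_p=\max\{\tau_{p+1}/\tau_p,\ \eps\}.
\]
Then $\kappa(F')\le\eps^{1-d}$.

Let $N_i$ be the part of $A_i$ strictly below the diagonal blocks. Passing to either frame multiplies each entry of $N_i$ by at most $\eps$. The Frobenius norm of $A_i$ is at most $2\sqrt d$. Hence
\[
\|N_i\|_F\le2\sqrt d\,\eps,\qquad \|N_i\|_{F'}\le2\sqrt d\,\eps .
\]
Put $s=2d^{3/2}\eps$ and $B_i=A_i-N_i+sJ$. By Lemma~\ref{l.round}a in the frame $F$, the family $\cB$ leaves $K$ invariant. By Lemma~\ref{l.round}b, $\|B_w\|_F\le d\,(\bc,B_w\bc)$ for all $w$.

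Every $B_w$ is block upper triangular. At each position $(p,q)$ in or above the diagonal blocks we have $\sigma_p/\sigma_q\le\tau_p/\tau_q$. Comparing Frobenius norms, we obtain
\[
\|B_w\|_{F'}\le\sqrt d\,\|B_w\|_F\le d^{3/2}(\bc,B_w\bc).
\]
By Lemma~\ref{l.round}c, $\cB$ has an invariant cone $K'$ that is $3d^{3/2}$-round in $F'$.

Now let $\|E_i\|\le r(t)=\eps^d$, so that $\|E_i\|_{F'}\le\eps$. We have
\[
A_i+tJ+E_i=B_i+\bigl(N_i+E_i+(t-s)J\bigr),\qquad t-s\ge9d^3\,(2\sqrt d+1)\,\eps .
\]
By Lemma~\ref{l.round}a in the frame $F'$, this matrix maps $K'$ into itself.
\end{proof}

\begin{prop}\label{p.fix}
Let $\cA\in\cS$, $\|\cA\|\le1$ and $0<t<\delta(\cA)$. Then $\cA$ is $r(t)$-robust.
\end{prop}

\begin{proof}
By Proposition~\ref{p.shift}, it suffices to find a unit vector $\bc$ such that $\cA-tJ_{\bc}$ has an invariant cone whose axis is the same vector $\bc$. Let $D$ be the closed unit ball of $\re^d$. All families $\cA^{\bx}=\cA-t\bx\bx^T$, $\bx\in D$, belong to $\cS$. We construct for them invariant cones $K(\bx)$ that depend continuously on $\bx$.

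The Perron eigenvalue of the mean matrix of $\cA^{\bx}$ is algebraically simple, and $D$ is simply connected. So there is a continuous unit Perron eigenvector $\bv(\bx)$. Each point of $D$ has a compact neighbourhood $U$ in $D$ and a cone $Q$ that is strictly invariant for all $\cA^{\bx}$, $\bx\in U$. After shrinking $U$ and possibly changing the sign of $Q$, we have $\bv(U)\subset\inte Q$. Choose finitely many such pairs $(U,Q)$ for which the relative interiors of the sets $U$ cover $D$. Then choose $\eps>0$ so that, for each pair and each $\bx\in U$, the closed ball $W(\bx)$ of radius $\eps$ about $\bv(\bx)$ lies in $\inte Q$. Put
\[
K_n(\bx)=\cone\bigcup_{|w|\le n}A^{\bx}_w\,W(\bx),\qquad
K(\bx)=\overline{\bigcup_nK_n(\bx)} .
\]
The cone $K(\bx)$ is solid and lies in one of the cones $Q$. Thus it is proper, and it is invariant for $\cA^{\bx}$.

Fix a pair $(U,Q)$ and a hyperplane that gives a bounded cross-section of $Q$. The matrices $A^{\bx}_w$ do not vanish on $Q\setminus\{0\}$. Hence, for each $n$, the section of $K_n(\bx)$ is continuous on $U$.

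By compactness, the sets $A_i^{\bx}(Q\setminus\{0\})$, $\bx\in U$, have diameter at most some $\Delta<\infty$ in the Hilbert metric of $Q$. By Birkhoff's theorem \cite{Bi}, each $A^{\bx}_i$ contracts this metric by the factor $\tanh(\Delta/4)<1$. On a bounded section the Hilbert metric dominates a multiple of the Euclidean one. So the sections of the cones $A_w^{\bx}Q$, $|w|=n$, have Euclidean diameters tending to zero, uniformly in $w$ and $\bx\in U$.

Every generator of $K(\bx)$ that comes from a word longer than $n$ lies in one of these cones $A^{\bx}_wQ$. That cone also contains the nonzero vector $A^{\bx}_w\bv(\bx)\in K_n(\bx)$. Therefore the sections of $K_n(\bx)$ converge to those of $K(\bx)$ uniformly on $U$, and $K(\bx)$ is continuous.

By Lemma~\ref{l.axis}, $\bx\mapsto\bc(K(\bx))$ is a continuous map from $D$ to the unit sphere. By Brouwer's theorem it has a fixed point, which is the required vector.
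\end{proof}

\section{The Two-Sided Algorithm}\label{s.alg}

\noindent\textbf{4.1. The grid test.}
For $k\ge1$ put
\begin{equation}\label{e.par}
t=2^{-k},\qquad r=r(t),\qquad \rho=\frac r{4d},\qquad h=\frac\rho{8d}.
\end{equation}
The number $1/h$ is an integer. Let $\Gamma$ be the set of points of $h\mathbb Z^d$ on the surface of the cube $[-1,1]^d$.

Given a rational family $\cB$ with $\|\cB\|\le3$, we form a directed graph on $\Gamma$. There is an edge $\bz\to\bz'$ if the ray $\{\alpha\bz':\alpha\ge0\}$ meets one of the cubes $B_i\bz+[-\rho,\rho]^d$. Such graphs are known in dynamics as symbolic images \cite{O}. Let $K_{\bz}$ be the conic hull of all vertices reachable from $\bz$, including $\bz$. The \emph{grid test succeeds} on $\cB$ if some $K_{\bz}$ is pointed, and it then returns that cone.

\begin{lemma}\label{l.grid}
{\rm a)} A cone returned by the grid test is proper, and it is invariant for every family within distance $4h$ of $\cB$.

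{\rm b)} If $\cB$ is $r/2$-robust, then the grid test succeeds.
\end{lemma}

\begin{proof}
We use the following rounding property. Let $0<\|\by\|_\infty\le4d$. Then $\by$ is a convex combination of points $\|\by\|_\infty\bz'$, $\bz'\in\Gamma$, that lie within $\ell_\infty$-distance $4dh=\rho/2$ of $\by$. To see this, take the corners of a surface cell containing $\by/\|\by\|_\infty$.

a) Let $\bu\in\Gamma$ be reachable from $\bz$. Every point of the cube $B_i\bu+[-\rho/2,\rho/2]^d$ has $\ell_\infty$-norm at most $3\sqrt d+1\le4d$. By rounding, this cube lies in the conic hull of the successors of $\bu$, and hence in $K_{\bz}$. So $K_{\bz}$ is solid. If $\|E\|\le4h$, then $\|E\bu\|\le4h\sqrt d\le\rho/2$, and therefore $(B_i+E)\bu\in K_{\bz}$.

b) Let $K$ be a cone from the definition of robustness. If $\bu\in K$ and $\|\bu\|_\infty=1$, then $B_i\bu+[-\rho,\rho]^d\subset\inte K$, because $\rho\sqrt d<r/2$. This cube does not contain $0$, so each grid point whose ray meets it lies in $K$. Rounding $B_1\bu$ gives at least one such point $\bz$. By induction, all vertices reachable from $\bz$ lie in $K$. Hence $K_{\bz}$ is pointed.
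\end{proof}

\noindent\textbf{4.2. The algorithm and its termination.}

\begin{algorithm}[Two-Sided Algorithm]
~\begin{flushleft}
\textbf{Given:} a family $\cA$ with $\|\cA\|\le1$\\
\textbf{Result upon termination:} an invariant cone, or its non-existence\\
\rule{0.7\textwidth}{0.6pt}\\
\textbf{for} $k=1,2,\dots$\\
\qquad Define $t,r,\rho,h$ by \eqref{e.par}, and form $\Gamma$\\
\qquad Read a rational family $\tilde\cA$ with $\|\tilde\cA-\cA\|<h$\\
\qquad \textbf{if} the grid test succeeds on $\tilde\cA$\\
\qquad\qquad \textbf{return} its cone\\
\qquad \textbf{if} the grid test fails on $\tilde\cA+tJ_{\bz}$ for every $\bz\in\Gamma$\\
\qquad\qquad \textbf{return} ``There is no invariant cone''
\end{flushleft}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th.alg}]
\emph{Correctness.} By Lemma~\ref{l.grid}a, a returned cone is invariant for all families within distance $3h$ of $\cA$. So the answer is right, and $\cA\in\cS$.

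Suppose that the negative answer is returned, although some $\cA'\in\cC$ satisfies $\|\cA'-\cA\|\le h$. By Proposition~\ref{p.shift}, $\cA'+tJ_{\bc}$ is $r$-robust for some unit vector $\bc$. Take $\bz\in\Gamma$ within $\ell_\infty$-distance $h$ of $\bc/\|\bc\|_\infty$. The norm $\|J_{\bz}-J_{\bc}\|$ is the sine of the angle between $\bz$ and $\bc$, so it is at most $\sqrt d\,h$. Thus
\[
\|(\tilde\cA+tJ_{\bz})-(\cA'+tJ_{\bc})\|\le(2+\sqrt d)h\le r/2 .
\]
Hence $\tilde\cA+tJ_{\bz}$ is $r/2$-robust, and the test succeeds on it, a contradiction. So the negative answer implies $\cA\notin\overline{\cC}$. In both cases $\cA\notin\Sigma$.

\emph{Termination.} Let $\delta=\delta(\cA)>0$, and consider the first $k$ with $2t<\delta$. Then $t\ge\delta/4$. If $\cA\in\cS$, then $\cA$ is $r$-robust by Proposition~\ref{p.fix}. So $\tilde\cA$ is $r/2$-robust, and the test succeeds on it. If $\cA\notin\overline{\cC}$, then every family tested at this stage is within distance $t+h<\delta$ of $\cA$. None of them has an invariant cone, so all tests fail. In either case the algorithm halts at this stage at the latest.

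\emph{Cost.} We have $|\Gamma|\le(3/h)^d=(d/t)^{O(d^2)}$, and the entries of $\tilde\cA$ need $O(\log(d/h))$ binary digits. A stage consists of at most $|\Gamma|+1$ tests. Each test checks $m|\Gamma|^2$ intersections of a ray with a cube, computes the reachable sets, and checks at most $|\Gamma|$ cones for pointedness by linear programming. This takes $m|\Gamma|^{O(1)}$ bit operations. It remains to sum over the stages with $t\ge\delta/4$.
\end{proof}

\begin{remark}\label{r.irr}
Every irreducible family $\cA\in\overline{\cC}$ belongs to $\cC$. Indeed, take families in $\cC$ that converge to $\cA$, and let $\bc$ be a limit point of the axes of their invariant cones. Then $(\bc,A_w\bc)\ge0$ for all $w$. So the closed convex cone $K$ generated by the vectors $A_w\bc$ is neither $\{0\}$ nor $\re^d$. The subspaces $K-K$ and $K\cap(-K)$ are invariant, and hence $K$ is proper.
\end{remark}

\begin{ex}
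For $d\ge3$, a power of $1/\delta$ cannot be avoided by any finite precision algorithm that lists the generators of a polyhedral cone. Let all $A_i$ equal $\diag(1,(1-s)R_\theta,0,\dots,0)$, where $s>0$ is small and $R_\theta$ is the plane rotation by $\theta=\sqrt s$. The family $\cA-sJ_{\be_1}$ is not in $\cS$, but it preserves the Lorentz cone, which is $\sqrt2$-round. By Lemma~\ref{l.round}a, $s/2\le\delta(\cA)\le s$.

The returned cone must be strictly invariant. Up to the sign of the cone, its $n$ generators can be scaled to have first coordinate $1$. The matrix $V$ of generators has rank $d$ and satisfies $A_1V=VM$, where $M$ is a column-stochastic $n\times n$ matrix. So $\lambda=(1-s)e^{i\theta}$ is an eigenvalue of $M$. Every such eigenvalue satisfies $\operatorname{Re}\lambda+|\operatorname{Im}\lambda|\tan(\pi/n)\le1$ \cite{DD}. This gives $n\ge\mathrm{const}\cdot\delta(\cA)^{-1/2}$. We do not know the best exponent in Theorem~\ref{th.alg}.
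\end{ex}

\section{How many families are nearly ill-posed?}\label{s.vol}

We estimate the volume in each frame separately, and then sum over a net of frames. For a frame $F$ whose matrix has eigenvalues $\tau_1\ge\dots\ge\tau_d$, let
\[
\omega(F)=\prod_{p<q}\frac{\tau_q}{\tau_p}.
\]
The ratio $\tau_{p+1}/\tau_p$ occurs here with exponent $p(d-p)\ge d-1$. Hence $\omega(F)\le\kappa(F)^{1-d}$. From now on $L=8\sqrt d$.

\begin{lemma}\label{l.net}
Let $(m-1)(d-1)\ge2$. There is a countable set $\cF$ of frames such that
\begin{equation}\label{e.sum}
\sum_{F\in\cF}\kappa(F)\,\omega(F)^m<\infty ,
\end{equation}
and every frame $F_0$ has a \emph{representative} $F\in\cF$ with the following properties: $\kappa(F)\ge\kappa(F_0)/2$; $\|X\|_F\le4\|X\|_{F_0}$ for all $X$; every cone that is $2\sqrt d$-round in $F_0$ is $L$-round in $F$.
\end{lemma}

\begin{proof}
Consider all pairs $(D,a)$, where $D=\diag(\tau_1,\dots,\tau_d)$, the $\tau_p$ are non-increasing integer powers of $2$, and $\tau_a=1$. Write $\kappa,\omega$ for the corresponding quantities. For a small $\gamma=\gamma(d)>0$, let
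\[
V=\{Q\in O(d):\ \|DQD^{-1}-I\|\le\gamma\}.
\]
This set contains $\exp X$ for every skew-symmetric $X$ with $|X_{pq}|\le\frac{\gamma}{2d}\,\tau_q/\tau_p$ for $p<q$. The exponential map is a diffeomorphism near zero, so the Haar measure of $V$ is at least $\omega/C$. Choose a maximal collection of pairwise disjoint translates $O_jV$. It has at most $C/\omega$ members. Put the frames $(O_jDO_j^T,\,O_j\be_a)$ into $\cF$.

The pair $(D,a)$ contributes at most $C\kappa\,\omega^{m-1}\le C\kappa^{1-(m-1)(d-1)}\le C/\kappa$ to \eqref{e.sum}. It is determined by $a$ and the integers $k_p=\log_2(\tau_p/\tau_{p+1})\ge0$, and $\kappa=2^{k_1+\dots+k_{d-1}}$. So the series converges.

Now let $F_0=(T_0,O\be_a)$, where $T_0=OD_0O^T$, $O$ is orthogonal, and $D_0$ is diagonal with non-increasing entries. Round these entries up to powers of $2$, and call the result $D$. The diagonal matrix $H=DD_0^{-1}$ fixes $\be_a$, and its diagonal entries lie in $[1,2)$. By maximality, $OV$ meets some $O_jV$. Hence $R=DO_j^TOD^{-1}$ satisfies $\|R-I\|\le3\gamma$.

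Take $F=(T,O_j\be_a)$ with $T=O_jDO_j^T$. Then $\kappa(F)\ge\kappa(F_0)/2$ and
\[
O_j^TT=RH\,O^TT_0 .
\]
The matrix $H$ has condition number at most $2$, and it takes cones that are $2\sqrt d$-round about $\be_a$ to $4\sqrt d$-round ones. If $\gamma$ is small enough, $R$ has condition number at most $2$ and takes the latter cones to $8\sqrt d$-round ones. This proves the other two properties.
\end{proof}

For a frame $F=(T,\bc)$, let $\cC_F$ be the set of families with an invariant cone that is $L$-round in $F$. By Blaschke's selection theorem, $\cC_F$ is closed. Also $\cC_F+sJ_{\bc}\subset\cC_F$ for $s\ge0$. Define
\begin{align*}
\Omega_F&=\{\cA:\ \|\cA\|\le1,\ \|\cA\|_F\le64d^2\},\\
\Omega_F(s)&=\{\cA\in\Omega_F:\ \cA+sJ_{\bc}\in\cC_F,\ \ \cA-sJ_{\bc}\notin\cC_F\}.
\end{align*}
The sets $\Omega_F(s)$ increase with $s$.

\begin{lemma}\label{l.slab}
For every frame $F$ and every $s>0$,
\[
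\Prob(\Omega_F)\le C\omega(F)^m,\qquad \Prob(\Omega_F(s))\le Cs\,\omega(F)^m .
\]
\end{lemma}

\begin{proof}
Use an ordered orthonormal eigenbasis of $T$ that contains $\bc$. For $\cA\in\Omega_F$, the entry $(p,q)$ of each $A_i$ has modulus at most $64d^2\tau_q/\tau_p$ if $p<q$, and at most $1$ otherwise. This gives the first bound.

Replace the $m$ coordinates $(\bc,A_i\bc)$ by $u=(\bc,A_1\bc)$ and the bounded differences $(\bc,A_i\bc)-u$, $i\ge2$. This change preserves volume. Adding a multiple of $J_{\bc}$ now changes only $u$. By the monotonicity of $\cC_F$, each line in this direction meets $\Omega_F(s)$ in a set of length at most $2s$. The second bound follows from Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.vol}]
\emph{The upper bound.} First let $(m-1)(d-1)\ge2$. Suppose that $\|\cA\|\le1$ and $\delta(\cA)\le\eps$. Choose $\cA'\in\cC$ with $\|\cA-\cA'\|\le2\eps$. Let $F_0=(T_0,\bc_0)$ be the frame of an invariant cone of $\cA'$. Then $\|\cA'\|\le3$, and $\|\cA'\|_{F_0}\le3d$ by Lemma~\ref{l.round}b.

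\emph{Case 1: $\kappa(F_0)\le1/\eps$.} Let $F=(T,\bc)$ represent $F_0$. Then $\cA'\in\cC_F$ and $\|\cA\|_F\le4(3d+2)$, so $\cA\in\Omega_F$. Put $s=2L^2\kappa(F)\eps$. By Lemma~\ref{l.round}a, $\cA+sJ_{\bc}\in\cC_F$. If $\cA-sJ_{\bc}$ were in $\cC_F$, the same lemma would make $\cA$ $2\eps$-robust, contrary to $\delta(\cA)\le\eps$. Hence $\cA\in\Omega_F(2L^2\kappa(F)\eps)$. By Lemma~\ref{l.slab} and \eqref{e.sum}, the union of these sets over $F\in\cF$ has measure at most $C\eps$.

\emph{Case 2: $\kappa(F_0)>1/\eps$.} Choose $\theta\in[0,1)$ so that the frame $F_1=(T_0^\theta,\bc_0)$ has $\kappa(F_1)=1/\eps$. In an eigenbasis of $T_0$, each entry of $T_0^\theta A_i'T_0^{-\theta}$ lies between the corresponding entries for the exponents $0$ and $1$. So $\|\cA'\|_{F_1}\le3d^2$ and $\|\cA\|_{F_1}\le3d^2+2$. If $F$ represents $F_1$, then $\cA\in\Omega_F$ and $2\eps\kappa(F)\ge1$. The union of all such sets $\Omega_F$ has measure at most $C\sum_{F\in\cF}2\eps\kappa(F)\omega(F)^m\le C\eps$.

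There remain the cases $m=1$ and $m=d=2$. In both, $\cS$ is semialgebraic: in the first by the spectral description in Section 1.5, and in the second because a plane cone has two generators. So $\Sigma=\partial\cS$ lies in an algebraic hypersurface. The $\eps$-neighbourhood of such a hypersurface has volume $O(\eps)$ in any fixed ball \cite{W}.

\emph{The lower bound.} Let $J=J_{\be_1}$. Let $\mathcal E$ range over the families of sufficiently small norm with $(\be_1,E_1\be_1)=0$. Then $\mathcal E+J/2\in\cS$, while $\mathcal E-J/2\notin\cC$ by the Krein--Rutman theorem. So each segment $\{\mathcal E+uJ:|u|\le1/2\}$ meets $\Sigma$. It therefore contains a piece of length $\eps/2$ on which $\delta\le\eps$. Apply Fubini's theorem.
\end{proof}

\section{How long does the Primal-Dual Algorithm run?}\label{s.pd}

The Primal-Dual Algorithm \cite[Algorithm 2]{MP} starts from the unit right and left Perron eigenvectors $\bv,\bv^*$ of the mean matrix, with $(\bv,\bv^*)\ge0$. It stops at once if they do not exist or are not unique up to sign. Otherwise, after $j$ iterations it has generators of the cones
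\[
K_j=\cone\{A_w\bv:|w|\le j\},\qquad H_j=\cone\{A_w^T\bv^*:|w|\le j\}.
\]
It stops at the first $j$ for which $(\bx,\by)<0$ for some $\bx\in K_j$, $\by\in H_j$.

A long run thus produces a long chain of cones. We show that some part of the chain grows slowly, and that this part yields an invariant cone for a nearby family. Growth is measured by
\[
\psi(K)=\min\Phi_K=\log\varphi_K(\bc(K))+d/2 .
\]
Clearly $K\subset K'$ implies $\psi(K)\le\psi(K')$.

\begin{lemma}\label{l.psi}
There is $\beta=\beta(d)>0$ with the following property. Let $K\subset K'$ be proper cones with $\psi(K')-\psi(K)\le\beta$, and let $F_0$ be the frame of $K'$. Then $K$ is $2\sqrt d$-round in $F_0$. Moreover, $|\psi(K')|\le d\log\kappa(F_0)+C$.
\end{lemma}

\begin{proof}
Let $F_0=(T,\bc)$. We have $\varphi_{TK'}(\bc)=\det T\cdot\varphi_{K'}(\bc)$, and the same holds for $K$. Since $TK'$ is $\sqrt d$-round, $\varphi_{TK'}(\bc)$ lies between two positive constants depending only on $d$. Since $1$ is an eigenvalue of $T$, we have $|\log\det T|\le d\log\kappa(F_0)$. This proves the last assertion.

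Next, $\Phi_K(\bc)\ge\psi(K)\ge\Phi_{K'}(\bc)-\beta$. Hence
\[
\int_{TK'\setminus TK}e^{-(\bx,\bc)}\,d\bx\le\beta\,\varphi_{TK'}(\bc).
\]
Suppose that $TK$ misses a point within distance $1/(2\sqrt d)$ of $\bc$. By separation, it misses an open ball of radius $1/(4\sqrt d)$ inside the ball of radius $1/\sqrt d$ about $\bc$. The latter ball lies in $TK'$. So the integral is bounded below by a positive constant depending only on $d$, which is impossible for small $\beta$. The other condition of roundness follows from $K\subset K'$.
\end{proof}

The factor $I+sJ_{\bc}$ in the next lemma is proportional to the scaling matrix of \cite[Section 5.2]{MP}. Here it narrows cones rather than widens them.

\begin{lemma}\label{l.chain}
Let $\ell\ge1$. Suppose that the cones $Q_0\subset\dots\subset Q_{2\ell}$ are $\Lambda$-round in a frame $F=(T,\bc)$, and that $A_iQ_j\subset Q_{j+1}$ for all $i$ and all $j<2\ell$. Put $s=\Lambda^2/\ell$. Then $\cB=(I+sJ_{\bc})\cA$ has an invariant cone that is $\Lambda$-round in $F$.
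\end{lemma}

\begin{proof}
Write $J=J_{\bc}$. By Lemma~\ref{l.round}a, both $J$ and $I+\Lambda^2J$ map $Q_{2\ell}$ into $Q_0$. In particular, $B_iQ_j\subset Q_{j+1}$ for $j<2\ell$.

Let $|w|=\ell$, and expand $B_w$ in powers of $s$. The terms of degrees $0$ and $1$ add up to
\[
\frac1\ell\sum_{j=1}^{\ell}A_{w_\ell}\cdots A_{w_{j+1}}\,(I+\Lambda^2J)\,A_{w_j}\cdots A_{w_1}.
\]
The $j$th summand takes $Q_\ell$ successively into $Q_{\ell+j}$, $Q_0$ and $Q_{\ell-j}\subset Q_\ell$. Each term of higher degree also maps $Q_\ell$ into itself, since every factor $J$ returns the vector to $Q_0$. Thus $B_wQ_\ell\subset Q_\ell$ whenever $|w|=\ell$.

It follows that the closure of $\sum_{|w|<\ell}B_wQ_\ell$ is invariant for $\cB$. It lies between $Q_\ell$ and $Q_{2\ell}$, so it is $\Lambda$-round in $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.pd}]
\emph{The upper bound.} We may assume that $n$ is large. For $m\ge2$ the reducible families form a null set. So consider an irreducible $\cA\notin\cC$ with $\|\cA\|\le1$ and $N(\cA)>n$.

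\emph{Step 1. A rough bound for $\psi$.} By irreducibility, the dimensions of $K_j$ and $H_j$ increase until they equal $d$. So $K_{d-1}$ and $H_{d-1}$ are solid. Since $H_n\subset K_n^*$, the cones $K_{d-1},\dots,K_n$ are proper. Let $\eta=\eta(\cA)\in(0,1]$ be the smaller of the numbers
\[
\max\bigl|\det(A_{u_1}\bv,\dots,A_{u_d}\bv)\bigr|,\qquad
\max\bigl|\det(A^T_{u_1}\bv^*,\dots,A^T_{u_d}\bv^*)\bigr|,
\]
where the maxima are over words $u_1,\dots,u_d$ of length less than $d$.

Let $d-1\le j\le n$. The cone $K_j$ contains $d$ vectors of norm at most $1$ whose determinant has modulus at least $\eta$. Integrating over the cone they span gives $\varphi_{K_j}(\bc(K_j))\ge\eta$. The dual cone $K_j^*$ also contains $d$ such vectors. Their mean $\by$ satisfies $\|\by\|\le1$ and $\varphi_{K_j}(\by)\le d^d/\eta$. Therefore
\begin{equation}\label{e.eta}
|\psi(K_j)|\le\log(1/\eta)+d\log d+d/2 .
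\end{equation}

The function $\eta$ is semialgebraic and positive on the set of irreducible families that pass the initial check. So its graph lies in the zero set of a nonzero polynomial $p(\cA,y)$. Dividing by a power of $y$, we may assume that $p(\cdot,0)\not\equiv0$. Then $|p(\cA,0)|\le C\eta(\cA)$ for such families in the unit ball. For a nonzero polynomial $f$ there is $\alpha>0$ such that the set $\{|f|\le x\}$ has volume $O(x^\alpha)$ in a fixed ball \cite{BG}. Hence, for some $b=b(d,m)$, the families with $\eta<n^{-b}$ have measure at most $C/n$. We discard them. For the remaining families, $|\psi(K_j)|\le C\log n$.

\emph{Step 2. A slow part of the chain.} The sequence $\psi(K_{d-1}),\dots,\psi(K_n)$ is non-decreasing and has at least $n/2$ terms. Since $\sum_{q\in\mathbb Z}(1+q^2)^{-1}<4$, some interval $[q\beta,(q+1)\beta)$ contains at least $n/(8(1+q^2))$ consecutive terms. By Step 1, $|q|\le C\log n$, so this number is at least $3$ for large $n$. We obtain consecutive cones $Q_0\subset\dots\subset Q_{2\ell}$ of the chain, with values of $\psi$ in that interval and with
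\[
\ell\ge\frac n{32(1+q^2)} .
\]

Let $F=(T,\bc)\in\cF$ represent the frame of $Q_{2\ell}$. By Lemmas \ref{l.psi} and \ref{l.net}, all $Q_j$ are $L$-round in $F$, and $|q|\le C(1+\log\kappa(F))$. Hence $1/\ell\le C\kappa(F)/n$.

\emph{Step 3. Summation over frames.} Since $A_iQ_0\subset Q_1$, Lemma~\ref{l.round}b gives $\|\cA\|_F\le L^2$. So $\cA\in\Omega_F$. By Lemma~\ref{l.chain}, $\cB=(I+L^2\ell^{-1}J_{\bc})\cA$ belongs to $\cC_F$. We have $\|\cA-\cB\|_F\le L^4/\ell$, so Lemma~\ref{l.round}a gives $\cA+L^6\ell^{-1}J_{\bc}\in\cC_F$. On the other hand, $\cA-sJ_{\bc}\notin\cC_F$ for all $s\ge0$, because $\cA\notin\cC$. Thus $\cA\in\Omega_F(C\kappa(F)/n)$. By Lemma~\ref{l.slab} and \eqref{e.sum}, the union of these sets has measure at most $C/n$.

\emph{The lower bound.} Consider a small neighbourhood of the family $\cA^0$ given by
\[
A_1^0=\tfrac12\diag(1,R_{\pi/2},0,\dots,0),\qquad A_2^0=\dots=A_m^0=\tfrac12J_{\be_1}.
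\]
The mean matrix of $\cA^0$ has a simple dominant positive eigenvalue, with right and left eigenvector $\be_1$. So for nearby $\cA$ we may take $\bv$ and $\bv^*$ close to $\be_1$. In a basis close to the standard one,
\[
A_1=\lambda\,\diag(1,\,gR_\theta,\,Z),\qquad \lambda>0,\quad \|Z\|\le\tfrac12 ,
\]
where the block $Z$ is absent if $d=3$. The number $g=g(\cA)$ is a ratio of moduli of simple eigenvalues. It is smooth, it equals $1$ at $\cA^0$, and its gradient there is nonzero. So the part of the neighbourhood where $1<g\le1+1/(2n)$ has measure at least $1/(Cn)$.

In this part the spectral radius of $A_1$ is not an eigenvalue, so $\cA\notin\cC$. In the new basis put $Q(a)=\{\bx:\|(x_2,\dots,x_d)\|\le ax_1\}$. If the neighbourhood is small enough, independently of $n$, then $\bv\in Q(1)$, the functional $(\bv^*,\cdot)$ is nonnegative on $Q(3)$, and $A_iQ(3)\subset Q(1)$ for $i\ge2$. Also $A_1^kQ(1)\subset Q(g^k)\subset Q(3)$ for $k\le2n$. Hence $(\bv^*,A_w\bv)\ge0$ whenever $|w|\le2n$. This means that $N(\cA)>n$.
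\end{proof}

The same lemmas bound the number of iterations for an individual family.

\begin{cor}
Let $\cA\notin\cC$ be irreducible, $\|\cA\|\le1$, and suppose that the Primal-Dual Algorithm does not stop at once. Then
\[
N(\cA)\le\frac{C_d}{\delta(\cA)}\,\log\frac2{\eta(\cA)},
\]
where $C_d$ depends only on $d$.
\end{cor}

\begin{proof}
Suppose that $2\ell+1$ consecutive proper cones of the chain have values of $\psi$ in an interval of length $\beta$. By Lemmas \ref{l.psi} and \ref{l.chain}, $\cA$ is within distance $4d/\ell$ of $\cC$. So $\ell\le4d/\delta(\cA)$. By \eqref{e.eta}, the values $\psi(K_j)$, $d-1\le j<N(\cA)$, are covered by $C_d\log(2/\eta)$ such intervals.
\end{proof}

\section{Applications}\label{s.app}

\noindent\textbf{Gaussian matrices.}
Let all entries of $\cA$ be independent standard normal variables. Under this law and under $\Prob$, the direction of $\cA$ has a positive continuous density on the Euclidean unit sphere. So scale-invariant events have the same probability under both laws, up to constant factors.

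Therefore Theorem~\ref{th.pd} holds for Gaussian matrices. For $d\ge3$ and $m\ge2$, conditioned on the absence of an invariant cone, $N(\cA)$ has a finite moment of order $p>0$ if and only if $p<1$. In particular, its mean is infinite, although the runs reported in \cite{MP} are mostly short.

Within the unit ball, the scale-invariant event $\delta(\cA)\le\eps\|\cA\|$ implies $\delta(\cA)\le\eps$. By Theorem~\ref{th.vol}, its Gaussian probability is at most $C\eps$. Hence, for all $d\ge2$ and $m\ge1$, the Two-Sided Algorithm applied to $\cA/\|\cA\|$ needs more than $M$ operations with probability at most $CM^{-a/d^2}$. Here $a>0$ is an absolute constant.

\medskip
\noindent\textbf{Linear switching systems.}
Let $\|\cA\|\le1$, and suppose that each family within distance $t$ of $\cA$ has a strictly invariant cone of its own. By Proposition~\ref{p.fix}, a single cone is invariant for all systems
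\[
\bx(k+1)=\bigl(A_{i(k)}+E(k)\bigr)\,\bx(k),\qquad \|E(k)\|\le r(t).
\]
Thus strict positivity under all constant perturbations of size $t$ implies positivity under all time-varying perturbations of size $(t/(32d^4))^d$. This bound does not depend on the number of matrices.

\begin{thebibliography}{99}

\bibitem{Bi} G. Birkhoff, \emph{Extensions of Jentzsch's theorem}, Trans. Amer. Math. Soc. 85 (1957), 219--227.

\bibitem{Bo} J. Bochi, \emph{Inequalities for numerical invariants of sets of matrices}, Linear Algebra Appl. 368 (2003), 71--81.

\bibitem{BG} Yu. A. Brudnyi, M. I. Ganzburg, \emph{On an extremal problem for polynomials in $n$ variables}, Math. USSR Izv. 7 (1973), 345--356.

\bibitem{BZ} M. Brundu, M. Zennaro, \emph{Invariant multicones for families of matrices}, Ann. Mat. Pura Appl. 198 (2019), 571--614.

\bibitem{BC} P. B\"urgisser, F. Cucker, \emph{Condition: The Geometry of Numerical Algorithms}, Springer, 2013.

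\bibitem{DD} N. Dmitriev, E. Dynkin, \emph{On characteristic roots of stochastic matrices}, Izv. Akad. Nauk SSSR Ser. Mat. 10 (1946), 167--184.

\bibitem{FK} J. Faraut, A. Kor\'anyi, \emph{Analysis on Symmetric Cones}, Oxford University Press, 1994.

\bibitem{FJS} F. Forni, R. M. Jungers, R. Sepulchre, \emph{Path-complete positivity of switching systems}, arXiv:1611.02603 (2016).

\bibitem{KLS} R. Kannan, L. Lov\'asz, M. Simonovits, \emph{Isoperimetric problems for convex bodies and a localization lemma}, Discrete Comput. Geom. 13 (1995), 541--559.

\bibitem{MP} T. Mejstrik, V. Yu. Protasov, \emph{Constructive solution of the common invariant cone problem}, arXiv:2505.01229 (2025).

\bibitem{N} E. Neumann, \emph{Decision problems for linear recurrences involving arbitrary real numbers}, arXiv:2008.00583 (2020).

\bibitem{NT} E. Neumann, M. Tembo, \emph{Termination of real linear loops}, arXiv:2605.00947 (2026).

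\bibitem{O} G. Osipenko, \emph{Dynamical Systems, Graphs, and Algorithms}, Lecture Notes in Math. 1889, Springer, 2007.

\bibitem{P10} V. Yu. Protasov, \emph{When do several linear operators share an invariant cone?}, Linear Algebra Appl. 433 (2010), 781--789.

\bibitem{RSS} L. Rodman, H. Seyalioglu, I. M. Spitkovsky, \emph{On common invariant cones for families of matrices}, arXiv:0903.0444 (2009).

\bibitem{V} J. S. Vandergraft, \emph{Spectral properties of matrices which have invariant cones}, SIAM J. Appl. Math. 16 (1968), 1208--1222.

\bibitem{W} R. Wongkew, \emph{Volumes of tubular neighbourhoods of real algebraic varieties}, Pacific J. Math. 159 (1993), 177--184.

\end{thebibliography}

\end{document}
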